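# On the rate and robustness of no-regret learning in selfish routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider populations of selfish players who route repeatedly on a shared network, and whose strategies approximately follow the replicator dynamics. Krichene, Drighès and Bayen showed that such strategies approach the set of Nash equilibria when latencies are Lipschitz, perturbations vanish and regret is sublinear. Their theorem gives no rate, and they asked whether it withstands bounded noise. We show that the potential of the last iterate eventually exceeds its minimum by $O(\delta+1/\Gamma)$, where $\delta$ bounds the perturbations and the learning rates, and $\Gamma$ is the discounted time. The constant depends only on the number of paths, and neither exponent can be improved. Latencies may be discontinuous, small perturbations may persist forever, and regret may grow linearly at any rate below an explicit threshold.

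## 1. Introduction

The non-atomic routing game of Wardrop (1952) describes traffic made up of many small, selfish users. Its equilibria minimize a convex potential (Beckmann et al., 1955; Rosenthal, 1973). For an equilibrium to be a useful prediction, players who learn from experience should reach it in reasonable time, and should stay near it when their updates are imperfect.

Blum et al. (2006) showed that no-regret learners are close to equilibrium on most days. Krichene, Drighès & Bayen (2014; 2015) obtained convergence of the whole sequence for no-regret algorithms which are also *approximate replicator* (AREP) algorithms, that is, discretizations of the replicator equation with an asymptotically negligible additive perturbation. Their proof rests on the limit set theory of Benaïm (1999) and is qualitative. They left open the effect of small, bounded observation noise.

Rates have since been obtained for specific algorithms with exact or unbiased feedback, for example by Krichene, Krichene & Bayen (2015), Krichene, Krichene, Dong & Bayen (2015) and Vu et al. (2021). In convex optimization, Shamir & Zhang (2013) and Liu & Zhou (2024) bound the last iterate of stochastic subgradient and mirror descent methods. Beretta et al. (2026) give sharp bounds for the exact Euclidean subgradient method in fixed dimension. Persistent errors in Euclidean methods are treated by Tadić & Doucet (2017) and Bolte et al. (2024), for smooth and semialgebraic objectives respectively. These analyses do not cover the AREP class. An additive perturbation can empty a lightly used path, on which the replicator dynamics has almost no restoring force, and the relative entropy used to analyze mirror descent can then become infinite.

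We prove a last-iterate bound for the whole AREP class, and for its extension to persistent perturbations. Sections 2 and 3 introduce the game and the dynamics. In Section 4, we first give a bound valid for all games (Theorem 2). We then prove the main result (Theorem 3), which is linear in the perturbation. We derive convergence rates, answer the question on noise, and give lower bounds. The proof combines an entropic version of a geometric argument of Beretta et al. (2026) with a way of closing lightly used paths without raising the potential.

## 2. The model

### 2.1. Non-atomic routing game

The network has a finite edge set $\mathcal E$ and is shared by $K$ populations. Population $k$ has total flow $F_k>0$ and a finite set $\mathcal P_k$ of paths, viewed as subsets of $\mathcal E$. Let $\mathcal P=\sqcup_k\mathcal P_k$, $n=|\mathcal P|$ and $F_{\min}=\min_kF_k$. We describe a distribution $\mu^k$ on $\mathcal P_k$ by the path flows $x_p=F_k\mu^k_p$. The feasible set is
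$$X=\Big\{x\in\mathbb R_+^{\mathcal P}:\ \sum_{p\in\mathcal P_k}x_p=F_k\text{ for all }k\Big\}.$$
Let $A$ be the $0/1$ edge–path incidence matrix. Edge $e$ has a latency function $c_e:\mathbb R_+\to\mathbb R_+$, and path $p$ has latency $\ell_p(x)=\sum_{e\in p}c_e((Ax)_e)$.

**Assumption 1.** *Each $c_e$ is non-decreasing.*

We do not assume continuity. Units are chosen so that $\sum_kF_k=1$ and $\ell_p\le1$ on $X$. We write $\|\cdot\|$ for the $\ell_1$ norm and $x(S)=\sum_{p\in S}x_p$. Inequalities between vectors are coordinatewise.

### 2.2. Nash equilibria and the potential gap

The Rosenthal potential is the convex function
$$V(x)=\sum_eV_e((Ax)_e),\qquad V_e(\phi)=\int_0^\phi c_e(u)\,du .$$
The vector $\ell(x)$ is a subgradient of $V$ at $x$, so $|V(x)-V(z)|\le\|x-z\|$ on $X$.

Let $\mathcal N$ be the set of minimizers of $V$ on $X$. For continuous latencies, this is the set of Nash equilibria. In general, it consists of the flows that are equilibria once each edge at a discontinuity is assigned a suitable latency between its one-sided limits. We measure progress by
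$$g(x)=V(x)-\min_XV,\qquad d(x)=\min_{\nu\in\mathcal N}\|x-\nu\| .$$
We have $g\le d\le 2$. By compactness, $d(x)\to0$ as $g(x)\to0$.

The excess latency of a path $p\in\mathcal P_k$ is $r_p(x)=\ell_p(x)-F_k^{-1}\sum_{q\in\mathcal P_k}x_q\ell_q(x)$. For $x,z\in X$,
$$|r_p(x)|\le1,\qquad \langle r(x),x\rangle=0,\qquad \langle r(x),z\rangle=\langle\ell(x),z-x\rangle\le V(z)-V(x).\tag{1}$$

### 2.3. Restricted equilibria and the margin

For $S\subset\mathcal P$, let $X_S$ be the set of flows in $X$ that vanish on $S$.

**Definition 2.1** (Margin). *The margin $\theta$ is the smallest positive value of $\min_{X_S}g$ over the sets $S$ with $X_S\neq\emptyset$. If there is no positive value, $\theta=\infty$.*

There are finitely many sets $S$, so every game has $\theta>0$. For continuous latencies, $\theta$ is the least gap of a restricted equilibrium (Fischer & Vöcking, 2004) that is not a Nash equilibrium. We will use the following implication, valid for $x\in X$:
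$$x(S)<F_{\min}\ \text{ and }\ g(x)+2x(S)<\theta\quad\Longrightarrow\quad \mathcal N\cap X_S\ne\emptyset.\tag{2}$$
Indeed, each population then has a path outside $S$. Moving the flow of $S$ to such paths gives a point of $X_S$ with gap below $\theta$, so $\min_{X_S}g=0$.

## 3. Learning in the repeated routing game

### 3.1. Discounted regret

Let $x^\tau\in X$ be the flow on day $\tau\in\mathbb N$, and write $r^\tau=r(x^\tau)$ and $V^\tau=V(x^\tau)$. Day $\tau$ carries a discount factor $\gamma_\tau$, which also serves as the learning rate.

**Assumption 2.** *The $\gamma_\tau$ are positive and $\sum_\tau\gamma_\tau=\infty$.*

The *length* of a window of days $[a,b]$ is $\Gamma(a,b)=\sum_{a\le\tau<b}\gamma_\tau$.

**Definition 3.1** (Average regret). *The discounted regret of population $k$ is $R^k(T)=\max_{p\in\mathcal P_k}\sum_{\tau<T}\gamma_\tau(-r^\tau_p)$. The total regret is $R(T)=\sum_kF_kR^k(T)$, and the average regret is $\bar R=\liminf_TR(T)/\Gamma(0,T)$.*

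Taking $z\in\mathcal N$ in (1) gives the standard bounds
$$\sum_{\tau<T}\gamma_\tau g(x^\tau)\le R(T),\qquad \liminf_\tau g(x^\tau)\le\bar R.\tag{3}$$
If every population has sublinear discounted regret, then $\bar R=0$.

### 3.2. Approximate replicator dynamics

Any sequence in $X$ can be written as a perturbed replicator update,
$$x^{\tau+1}_p=x_p^\tau+\gamma_\tau\big(-x_p^\tau r_p^\tau+u_p^\tau\big),\tag{4}$$
which defines the perturbation $u^\tau$.

**Definition 3.2** (Perturbation level). *The perturbation level $\delta_s$ is the least $\delta\in(0,\infty]$ such that $\gamma_\tau\le\delta$ for all $\tau\ge s$, and*
$$\Big\|\sum_{a\le\tau<b}\gamma_\tau u^\tau\Big\|_\infty\le\delta\qquad\text{whenever }s\le a\le b\text{ and }\Gamma(a,b)\le1 .$$
*The sequence $(\delta_s)$ is non-increasing, and its limit is denoted $\delta_\infty$.*

The AREP condition requires these sums to tend to zero on windows of bounded length. Thus AREP algorithms with vanishing rates have $\delta_\infty=0$. Our arguments are deterministic, and apply to each realization of a random perturbation. The result we improve is the following. Its condition $\gamma_\tau\to0$ is stated explicitly in the journal version.

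**Theorem 1** (Krichene, Drighès & Bayen, 2014, Theorem 2; 2015). *Suppose the latencies are non-decreasing and locally Lipschitz, and $\gamma_\tau$ is non-summable and decreases to zero. If each population follows an AREP algorithm with sublinear discounted regret, then $d(x^\tau)\to0$.*

## 4. Convergence to Nash equilibria

By (3), low regret gives days on which the potential is low. It remains to bound how far the potential can climb afterwards.

Up to and including Proposition 2, we fix $s$ and $\delta$ with $\delta_s\le\delta\le1/16$, and all days are at least $s$. Applying Definition 3.2 to a single step gives
$$|x_p^{\tau+1}-x_p^\tau|\le2\delta,\qquad|V^{\tau+1}-V^\tau|\le2n\delta.\tag{5}$$

### 4.1. Last passage times

Consider a window $[a,T]$ and a spacing $h>0$. For each integer $i\ge0$ with $V^a+ih<V^T$, define the *last passage time*
$$t_i=\max\{\tau\in[a,T]:V^\tau\le V^a+ih\}.$$
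Then $t_0\le t_1\le\dots<T$, and $V^{t_i}>V^a+ih-2n\delta$ by (5). Hence, for $\tau\in[t_j,T]$,
$$V^\tau\ge V^{t_j},\qquad V^\tau\ge V^{t_i}+h-2n\delta\quad(i<j).\tag{6}$$

Beretta et al. (2026) count such levels for the Euclidean subgradient method by showing that the last passage points form pairwise obtuse angles at the final iterate. We adapt this idea to the relative entropy on $\mathbb R_+^n$,
$$D(z,x)=\sum_p\Big(z_p\log\frac{z_p}{x_p}-z_p+x_p\Big),$$
where the logarithmic term is zero if $z_p=0$. The inequality $\log t\le t-1$ shows that the $p$-th term is at least $(\sqrt{z_p}-\sqrt{x_p})^2$, and at most $(z_p-x_p)^2/x_p$ when $x_p>0$.

**Lemma 1.** *Let $x,z_j,w_j\in\mathbb R^n_+$ and $W_j>0$ for $0\le j\le n+1$. Suppose that for all $i<j$ we have $z_i\le4x$, $z_i\le4w_j$, and*
$$\|z_j-w_j\|+D(z_j,x)\le\alpha W_j,\qquad D(z_i,x)-D(z_i,w_j)\le-\kappa W_j .$$
*Then $\kappa\le36\alpha$.*

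*Proof.* Fix $i<j$ and a coordinate. Let $u,v,w,y$ be the entries of $z_i,z_j,w_j,x$ in that coordinate. Its contribution to $D(z_i,x)-D(z_i,w_j)$ is $m=u\log(w/y)+y-w$. If $y>0$, then
$$\frac{(u-y)(v-y)}y=m+\frac{(u-y)(v-w)}y+u\Big(\frac wy-1-\log\frac wy\Big).$$
The middle term is at most $4|v-w|$. The last term is zero if $u=0$. Otherwise, by $\log t\ge1-1/t$, it is at most
$$\frac{u(w-y)^2}{wy}\le\frac{4(w-y)^2}{\max(w,y)}\le16(\sqrt w-\sqrt y)^2 .$$
If $y=0$, then $u=0$ and $m+16(\sqrt w-\sqrt y)^2=15w\ge0$.

Now use $(\sqrt w-\sqrt y)^2\le2|v-w|+2(\sqrt v-\sqrt y)^2$ and sum over coordinates:
$$\sum_{p:\,x_p>0}\frac{(z_i-x)_p(z_j-x)_p}{x_p}\le-\kappa W_j+36\|z_j-w_j\|+32D(z_j,x)\le(36\alpha-\kappa)W_j .$$
If $\kappa>36\alpha$, we obtain $n+2$ vectors with pairwise negative inner products in a Euclidean space of dimension at most $n$.

This is impossible. The first $n+1$ vectors satisfy a non-trivial linear relation. Separating its coefficients by sign expresses one vector $\xi$ as a positive combination of each of two disjoint subfamilies, at least one non-empty. Then $\langle\xi,\xi\rangle\le0$, so $\xi=0$. But $\xi$ has a negative inner product with the last vector. □

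### 4.2. Short windows

On a window $[a,b]$ of length at most one, we subtract the accumulated perturbation, as is customary in stochastic approximation. We also shift away from the boundary:
$$y^\tau_p=x^\tau_p+2\delta-\sum_{a\le t<\tau}\gamma_tu^t_p,\qquad a\le\tau\le b .$$

**Lemma 2.** *If $\Gamma(a,b)\le1$, then $y^t\le4y^\tau$ for all $t,\tau\in[a,b]$. If moreover $\tau<b$, then*
$$\Big|\log\frac{y_p^{\tau+1}}{y_p^\tau}+\gamma_\tau r_p^\tau\Big|\le\frac{4\gamma_\tau\delta}{y^\tau_p},\tag{7}$$
$$D(y^t,y^{\tau+1})-D(y^t,y^\tau)\le\gamma_\tau\big(V^t-V^\tau+19n\delta\big).\tag{8}$$
*On a window $[a,b]$ of any length throughout which $x^\tau_p\ge m>0$,*
$$\Big|\log\frac{x^b_p}{x^a_p}+\sum_{a\le\tau<b}\gamma_\tau r^\tau_p\Big|\le\frac{14\delta}m\big(1+\Gamma(a,b)\big).\tag{9}$$

*Proof.* We have $\delta\le y^\tau_p-x^\tau_p\le3\delta$. By (4),
$$y_p^{\tau+1}=y_p^\tau(1-w),\qquad w=\gamma_\tau r_p^\tau x_p^\tau/y_p^\tau .$$
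Since $|w|\le\gamma_\tau\le1/2$, we have $4^{-\gamma_\tau}\le1-w\le4^{\gamma_\tau}$. This proves the first claim.

Inequality (7) follows from $|\log(1-w)+w|\le w^2\le\gamma_\tau\delta/y^\tau_p$ and $|\gamma_\tau r^\tau_p-w|\le3\gamma_\tau\delta/y_p^\tau$.

By (1), $\sum_py^\tau_p$ is constant. So the left side of (8) equals $-\sum_py^t_p\log(y_p^{\tau+1}/y_p^\tau)$, which by (7) is at most
$$\gamma_\tau\big(\langle r^\tau,y^t\rangle+16n\delta\big)\le\gamma_\tau\big(\langle r^\tau,x^t\rangle+19n\delta\big).$$
Applying (1) gives (8).

For (9), cut the window into at most $1+2\Gamma(a,b)$ windows of length at most one. On each, the errors in (7) sum to at most $4\delta/m$. Since $0\le\log(y^\tau_p/x^\tau_p)\le3\delta/m$ at both ends, replacing $y$ by $x$ adds at most $3\delta/m$. □

**Proposition 1.** *If $\Gamma(a,T)\le1$, then $V^T\le V^a+C_1\delta$, where $C_1=706n(n+1)$.*

*Proof.* Otherwise, the last passage times $t_0,\dots,t_{n+1}$ exist for $h=706n\delta$. Set $x=y^T$, $z_i=w_i=y^{t_i}$ and $W_i=\Gamma(t_i,T)$. Sum (8) over $t_j\le\tau<T$, first with $t=t_j$ and then with $t=t_i$, and use (6). The hypotheses of Lemma 1 follow, with $\alpha=19n\delta$ and $\kappa=h-21n\delta=685n\delta$. But $36\alpha=684n\delta$, a contradiction. □

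### 4.3. A bound for all games

We next show that when the potential fails to decrease, the flow is nearly optimal among flows that avoid its lightly used paths.

**Lemma 3.** *If $1/2\le\Gamma(a,b)\le1$ and $V^b\ge V^a-\delta$, then for every $z\in X$,*
$$V^a-V(z)\le2C_1\sqrt\delta\,\sum_p\frac{z_p}{\sqrt{x^a_p+2\delta}} .$$

*Proof.* Proposition 1 on $[\tau,b]$ gives $V^\tau\ge V^a-(C_1+1)\delta$ for $\tau\in[a,b]$. By (8), $D(y^a,y^b)\le(C_1+1+19n)\delta\le2C_1\delta$.

The number $w=\sqrt{y^b_p/y^a_p}$ therefore satisfies $|w-1|\le\sqrt{2C_1\delta/y_p^a}$. Since $w\ge1/2$, we also have $|\log w^2|\le4|w-1|$. The errors in (7) sum to at most $16\delta/y^a_p\le16\sqrt{\delta/y^a_p}$. Thus
$$\Big|\sum_{a\le\tau<b}\gamma_\tau r^\tau_p\Big|\le\big(16+4\sqrt{2C_1}\big)\sqrt{\delta/y^a_p}.$$
By (1), $\sum_\tau\gamma_\tau(V^\tau-V(z))\le-\sum_pz_p\sum_\tau\gamma_\tau r^\tau_p$. Dividing by $\Gamma(a,b)\ge1/2$, we get
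$$V^a-V(z)\le(C_1+1)\delta+\big(32+8\sqrt{2C_1}\big)\sqrt\delta\sum_p\frac{z_p}{\sqrt{y^a_p}} .$$
To conclude, note that $y^a_p=x^a_p+2\delta$, that the last sum is at least $1/2\ge\sqrt\delta$, and that $33+8\sqrt{2C_1}\le C_1$. □

**Theorem 2.** *Let $\omega(\delta)=6nC_1\sqrt\delta\,\big(2+\log_2\log_2(1/\delta)\big)^n$. In every game, if $\delta_s\le\delta\le1/16$, then*
$$V^T\le V^s+\omega(\delta)\qquad\text{for all }T\ge s .$$
*Consequently, $g(x^T)\le R(T)/\Gamma(s,T)+\omega(\delta)$ for all $T>s$.*

*Proof.* Partition $(0,2]$ into $(1/2,2]$ and the intervals $(2^{-2^{m+1}},2^{-2^m}]$, $m\ge0$. At most $M=2+\lfloor\log_2\log_2(1/\delta)\rfloor$ of these meet $(\delta,2]$. The *type* of a flow $x$ records, for each $p$, the interval containing $x_p+2\delta$. There are at most $M^n$ types. If $z$ and $x$ have the same type, then $z_p\le2\sqrt{x_p+2\delta}$ for all $p$.

Let $h=5nC_1\sqrt\delta$, and suppose that $V^T>V^s+M^nh+C_1\delta$. Among the last passage times $t_0,\dots,t_{M^n}$ of $[s,T]$, there are $t_i,t_j$ with $i<j$ whose flows have the same type. Proposition 1 forces $\Gamma(t_j,T)>1$, so we can choose $b\le T$ with $1/2\le\Gamma(t_j,b)\le1$. By (6), Lemma 3 applies on $[t_j,b]$. With $z=x^{t_i}$, it gives
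$$h-2n\delta\le V^{t_j}-V^{t_i}\le4nC_1\sqrt\delta,$$
which is false. Since $M^nh+C_1\delta\le\omega(\delta)$, the first claim follows.

For the second claim, apply the first from a day that minimizes $g(x^\tau)$ over $s\le\tau<T$, and use (3). □

### 4.4. Closing lightly used paths

A bound linear in $\delta$ requires windows of length of order $1/\delta$. Over such a window, the perturbation can empty a path. We therefore compare the iterates to flows which use each path either heavily or not at all. Such flows can be found without raising the potential, because $V$ is a sum over edges. The argument uses a sign-compatible decomposition, as in the proximity theorems of Cook et al. (1986) and Hochbaum & Shanthikumar (1990).

**Lemma 4.** *There is $H\ge2$, depending only on $n$, with the following property. If $x\in X$ and $\mathcal N\cap X_S\neq\emptyset$, then some $z\in X_S$ satisfies $V(z)\le V(x)$ and $\|z-x\|\le Hx(S)$.*

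*Proof.* Let $\nu\in\mathcal N\cap X_S$. Consider the vectors $w$ that sum to zero on each $\mathcal P_k$, and for which every entry of $(w,Aw)$ is zero or has the sign of the corresponding entry of $(\nu-x,A(\nu-x))$. They form a polyhedral cone containing $\nu-x$.

The constraints have coefficients in $\{0,\pm1\}$, so only finitely many such cones arise for a given $n$. Fix a finite set of generators of norm one for each. Choose $H\ge2$ so that all their non-zero entries have absolute value at least $1/H$.

Write $\nu-x$ as a non-negative combination of generators. Let $v$ be the sum of the terms whose generator has a non-zero entry in $S$, and let $v'$ be the sum of the others. On $S$, all generators are non-positive and $v=-x$. Hence the coefficients appearing in $v$ sum to at most $Hx(S)$, and $\|v\|\le Hx(S)$. Both $x+v$ and $x+v'$ lie coordinatewise between $x$ and $\nu$ and have the correct population totals, so they belong to $X$.

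For each edge, $(Av)_e(Av')_e\ge0$. With $\phi=(Ax)_e$, convexity then gives
$$V_e\big(\phi+(Av)_e\big)-V_e(\phi)\le V_e\big(\phi+(Av)_e+(Av')_e\big)-V_e\big(\phi+(Av')_e\big).$$
Summing over edges, $V(x+v)-V(x)\le V(\nu)-V(x+v')\le0$. Take $z=x+v$. □

**Lemma 5.** *Let $L=(19Hn)^{n+1}$. Suppose that $x\in X$ and $\beta>0$ satisfy $L\beta\le F_{\min}$ and $g(x)+L\beta<\theta$. Then there are $z\in X$ and $B\in[\beta,L\beta]$ such that $V(z)\le V(x)$, $\|z-x\|\le B$, and every non-zero entry of $z$ is at least $18B$.*

*Proof.* Let $\lambda_j=\beta(19Hn)^j$. One of the $n+1$ intervals $(\lambda_j,\lambda_{j+1}]$, $0\le j\le n$, contains no entry of $x$. For this $j$, set $S=\{p:x_p\le\lambda_j\}$ and $B=Hn\lambda_j$.

Then $2x(S)\le Hx(S)\le B\le L\beta$. By (2) and Lemma 4, there is $z\in X_S$ with $V(z)\le V(x)$ and $\|z-x\|\le B$. For $p\notin S$, we have $x_p>19B$, so $z_p\ge18B$. □

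The next lemma shows that the paths used by such a flow cannot be emptied.

**Lemma 6.** *Let $z\in X$ and $B\ge56n\delta(1+\Gamma(a,T))$. Suppose that $\|z-x^a\|\le2B$, that every non-zero entry of $z$ is at least $18B$, and that $V^\tau\ge V(z)$ on $[a,T]$. Then $D(z,x^a)\le2B$, and on $[a,T]$ we have $z\le2x^\tau$ and $D(z,x^\tau)\le3B$. Moreover, for $a\le t\le t'\le T$,*
$$D(z,x^{t'})-D(z,x^t)\le\sum_{t\le\tau<t'}\gamma_\tau\big(V(z)-V^\tau\big)+56n\delta\big(1+\Gamma(t,t')\big).\tag{10}$$

*Proof.* Inequality (10) holds on any window throughout which $x^\tau\ge z/4$. To see this, apply (9) with $m=z_p/4$ to each $p$ in the support of $z$, multiply by $z_p$, sum, and use (1).

On the support of $z$, we have $x^a_p\ge z_p-2B\ge z_p/2$. Thus $|z_p-x^a_p|\le x_p^a$ for every $p$, which gives $D(z,x^a)\le\|z-x^a\|\le2B$.

Suppose inductively that $x^\tau\ge z/2$ on $[a,t]$, where $t<T$. On the support of $z$, (5) gives $x_p^{t+1}\ge z_p/2-2\delta\ge z_p/4$. So (10) holds on $[a,t+1]$, and $D(z,x^{t+1})\le3B$. If $x^{t+1}_p<z_p/2$ for some $p$, the $p$-th term of this entropy would exceed $z_p(\log2-\frac12)>z_p/6\ge3B$. Therefore $x^{t+1}\ge z/2$, which completes the induction. □

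### 4.5. Strong convergence, rates and robustness

We first analyze the dynamics near $\mathcal N$. Let $\eta=\min(\theta,F_{\min})/(300nL)$.

**Proposition 2.** *There is $C$, depending only on $n$, such that if $\delta_s\le\delta\le\eta$ and $d(x^\tau)\le\eta$ for all $\tau\ge s$, then*
$$g(x^T)\le C\Big(\delta+\frac{d(x^s)}{\Gamma(s,T)}\Big)\qquad\text{for all }T>s .$$

*Proof.* By the choice of $\eta$, Lemma 5 applies with any $0<\beta\le225n\eta$ to each $x^\tau$, $\tau\ge s$, and to each point of $\mathcal N$.

*Step 1: bounding the climb.* Let $h=(36\cdot448L+115)n\delta$. We claim that
$$V^T\le V^a+(n+1)h+C_1\delta\qquad\text{whenever }\Gamma(a,T)\le2\eta/\delta.\tag{11}$$
Suppose not, and consider the last passage times $t_0,\dots,t_{n+1}$. Let $w_i=x^{t_i}$ and $W_i=\Gamma(t_i,T)$. By Proposition 1, $W_i>1$.

Apply Lemma 5 to $w_i$ with $\beta=112n\delta W_i\le224n\eta$, obtaining $z_i$ and $B_i$. Then $B_i\ge56n\delta(1+W_i)$, and $V^\tau\ge V(w_i)\ge V(z_i)$ on $[t_i,T]$. So Lemma 6 applies to $z_i$ on this window. For $i<j$, it gives $z_i\le2x^T$, $z_i\le2w_j$, and
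$$\|z_j-w_j\|+D(z_j,x^T)\le4B_j\le448Ln\delta\,W_j .$$
Inequality (10) for $z_i$ on $[t_j,T]$, together with (6), gives
$$D(z_i,x^T)-D(z_i,w_j)\le-(h-114n\delta)W_j .$$
Since $h-114n\delta>36\cdot448Ln\delta$, this contradicts Lemma 1.

*Step 2: finding a good day.* If $\Gamma(s,T)\le1$, the result follows from Proposition 1 and $g\le d$. If $1<\Gamma(s,T)\le2\eta/\delta$, let $a=s$. Otherwise, choose $a\geq s$ with $\eta/\delta\le\Gamma(a,T)\le2\eta/\delta$. In the last two cases, $W=\Gamma(a,T)$ satisfies
$$1\le W\le\frac{2\eta}\delta,\qquad\frac{d(x^a)}W\le\delta+\frac{d(x^s)}{\Gamma(s,T)} .$$

Apply Lemma 5 to a point of $\mathcal N$ nearest to $x^a$, with $\beta=d(x^a)+112n\delta W\le225n\eta$. We obtain $z\in\mathcal N$ with $\|z-x^a\|\le2B$. Lemma 6 applies, and (10) gives
$$\sum_{a\le\tau<T}\gamma_\tau g(x^\tau)\le3B\le3L\beta .$$
Hence some day $\tau\in[a,T]$ satisfies $g(x^\tau)\le3L\big(d(x^a)/W+112n\delta\big)$. Applying (11) on $[\tau,T]$ completes the proof. □

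We can now prove the main result.

**Theorem 3.** *Let $C=C(n)$ be the constant of Proposition 2. For every game satisfying Assumption 1 and every $\varepsilon\in[0,\theta)$, there is $\delta^\star>0$ with the following property. Under Assumption 2, any sequence with $\bar R\le\varepsilon$ and $\delta_\infty<\delta^\star$ has a day $s_0$ such that*
$$g(x^T)\le C\Big(\delta_s+\frac{d(x^s)}{\Gamma(s,T)}\Big)\qquad\text{for all }T>s\ge s_0 .\tag{12}$$
*In particular, $\limsup_Tg(x^T)\le C\delta_\infty$. If $\delta_\infty=0$, the sequence converges to $\mathcal N$.*

*Proof.* Choose $m>0$ with $nm<F_{\min}$ and $\varepsilon+4nm<\theta$. Choose $\zeta>0$ such that $g(x)\le\zeta$ implies $d(x)\le\eta$. Finally, choose $\delta^\star\in(0,\eta]$ with
$$\omega(\delta^\star)\le nm,\qquad2C_1\sqrt{\delta^\star/m}+\omega(\delta^\star)\le\zeta .$$
By (3), some day $s_1$ has $\delta_{s_1}\le\delta^\star$ and $g(x^{s_1})\le\varepsilon+nm$. By Theorem 2, $g(x^\tau)\le\varepsilon+2nm$ for all $\tau\ge s_1$.

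Cut the time after $s_1$ into consecutive windows of length between $1/2$ and $1$. Since $V$ is bounded below, one of them, say $[a,b]$, satisfies $V^b\ge V^a-\delta^\star$. Let $S=\{p:x^a_p\le m\}$. Since $x^a(S)\le nm$, (2) provides $\nu\in\mathcal N\cap X_S$. Lemma 3, with $\delta=\delta^\star$ and $z=\nu$, gives $g(x^a)\le2C_1\sqrt{\delta^\star/m}$.

By Theorem 2 again, $g(x^\tau)\le\zeta$, and so $d(x^\tau)\le\eta$, for all $\tau\ge a$. Set $s_0=a$. Proposition 2 with $\delta=\delta_s$ gives (12). The last two claims follow by letting $T\to\infty$ and then $s\to\infty$. □

Theorem 1 follows from the case $\bar R=\delta_\infty=0$. We now draw two further consequences. Write $\Gamma_T=\Gamma(0,T)$, and let $s(T)$ be the last day $s$ with $\Gamma_s\le\Gamma_T/2$.

**Corollary 1** (Rates). *If $\delta_\infty=0$ and $\bar R<\theta$, then*
$$g(x^T)\le C\delta_{s(T)}+o(1/\Gamma_T).$$
*If in addition the latencies are polynomials of degree at most $q$, with $q\ge1$, then*
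$$g(x^T)=O\big(\delta_{s(T)}+\Gamma_T^{-1-1/q}\big),$$
*with a constant that depends on the game.*

*Proof.* The first claim follows from (12), since $d(x^{s(T)})\to0$.

For the second, fix $\nu\in\mathcal N$, let $\phi=A\nu$, and write
$$g(x)=\langle\ell(\nu),x-\nu\rangle+\sum_e\int_{\phi_e}^{(Ax)_e}\big(c_e(u)-c_e(\phi_e)\big)\,du .$$
All terms are non-negative. If $c_e$ is not constant, its integral is a polynomial in $(Ax)_e$ of degree at most $q+1$ whose only zero in $[0,1]$ is $\phi_e$. It is therefore at least a positive multiple of $|(Ax)_e-\phi_e|^{q+1}$.

Thus $\mathcal N$ is defined within $X$ by $\langle\ell(\nu),x-\nu\rangle=0$ and by $(Ax)_e=\phi_e$ for these edges. By the theorem of Hoffman (1952), the distance to a fixed non-empty polyhedron is at most a constant times the largest violation of its constraints. Hence $d\le c\,g^{1/(q+1)}$ on $X$ for some $c$.

Fix $s\ge s_0$ and let $G(W)=\sup\{g(x^\tau):\Gamma(s,\tau)\ge W\}$. For $W\ge1$, apply (12) from a day $a$ with $W\le\Gamma(s,a)\le2W$. By Young's inequality, there is $c'$, independent of $s$, such that
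$$G(3W)\le C\delta_s+\frac{Cc\,G(W)^{1/(q+1)}}W\le C\delta_s+\frac{G(W)}{18}+c'W^{-1-1/q}.$$
Since $G\le2$ and $3^{1+1/q}\le9$, induction gives
$$G(3^j)\le2C\delta_s+\max(2,18c')\,3^{-j(1+1/q)}.$$
Take $s=s(T)$ and the largest $j$ with $3^j\le\Gamma_T/2$. □

For the question on noise, suppose that each population starts with full support and runs Hedge on observed latencies:
$$x_p^{\tau+1}\propto x_p^\tau e^{-\gamma_\tau\hat\ell^\tau_p}\quad(p\in\mathcal P_k),\qquad\hat\ell^\tau=\ell(x^\tau)+\xi^\tau+M^\tau .$$
Here $\xi^\tau$ is an arbitrary, possibly adversarial, error with $\|\xi^\tau\|_\infty\le\sigma$. The noise $M^\tau$ is uniformly bounded and has zero mean given the past.

**Corollary 2** (Bounded noise). *Every game has a threshold $\sigma^\star>0$ such that, if $\sigma<\sigma^\star$ and $\sum_\tau\gamma_\tau^2<\infty$, then almost surely*
$$\limsup_Tg(x^T)\le2C\sigma .$$
*If $M^\tau=0$ for all $\tau$, square summability can be replaced by $\gamma_\tau\to0$.*

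*Proof.* For $p\in\mathcal P_k$, let $\tilde\xi_p^\tau$ and $\tilde M_p^\tau$ be the errors minus their averages under the current distribution of population $k$. Then $|\tilde\xi^\tau_p|\le2\sigma$. A Taylor expansion gives
$$\log\frac{x_p^{\tau+1}}{x_p^\tau}=-\gamma_\tau\big(r^\tau_p+\tilde\xi^\tau_p+\tilde M^\tau_p\big)+O(\gamma_\tau^2),\qquad u^\tau_p=-x^\tau_p\big(\tilde\xi^\tau_p+\tilde M^\tau_p\big)+O(\gamma_\tau).$$
The series $\sum\gamma_\tau\tilde M^\tau_p$ and $\sum\gamma_\tau x^\tau_p\tilde M^\tau_p$ are martingales bounded in $L^2$, so they converge almost surely. The second identity then gives $\delta_\infty\le2\sigma$. Summing the first and using $x_p^T\le1$ gives $\bar R\le2\sigma$. Apply Theorem 3 with $\varepsilon=\min(\theta,1)/2$, and set $\sigma^\star=\min(\varepsilon,\delta^\star)/2$. □

### 4.6. Lower bounds

Each of the following examples has one population, two parallel edges and vanishing rates. If $z_\tau$ is the flow on edge 2 and $u_\tau$ its perturbation, then (4) reads
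$$z_{\tau+1}=z_\tau-\gamma_\tau z_\tau(1-z_\tau)\big(c_2(z_\tau)-c_1(1-z_\tau)\big)+\gamma_\tau u_\tau .$$

**Example 1** (The term in $\delta$ is optimal). Let $c_1=0$ and $c_2=1$. Let $z_\tau=\lambda_\tau$ for a non-increasing sequence with $\gamma_\tau\le\lambda_\tau<1$. On a window $[a,b]$ of length at most one,
$$\sum\gamma_\tau u_\tau=\lambda_b-\lambda_a+\sum\gamma_\tau\lambda_\tau(1-\lambda_\tau)\in[-\lambda_a,\lambda_a].$$
So $\delta_s\le\lambda_s$ and $\bar R=\lim\lambda_\tau<1=\theta$, while $g(x^T)=\lambda_T$.

**Example 2** (The exponents of $\Gamma$ are optimal). Let $c_1=0$, $c_2(z)=z^q$, $u_\tau=0$, $z_0=1/2$ and $\gamma_\tau=1/(\tau+2q)$. Then $z_\tau$ decreases to zero, so $\bar R=0$. Since $z_{\tau+1}\ge z_\tau(1-\gamma_\tau z_\tau^q)$ and $q\gamma_\tau\le1/2$, we have $z_{\tau+1}^{-q}\le z_\tau^{-q}+2q\gamma_\tau$. Therefore
$$g(x^T)=\frac{z_T^{q+1}}{q+1}\ge\frac{(2^q+2q\Gamma_T)^{-1-1/q}}{q+1},$$
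whereas $\delta_{s(T)}$ is exponentially small in $\Gamma_T$. The polynomial rate in Corollary 1 is thus exact for each $q$, and no exponent above one holds for all games.

**Example 3** (Noise prevents exact convergence). In the game of Example 2, take $\xi^\tau=(\sigma,0)$ and $M^\tau=0$, with $0<\sigma<1$. This is noiseless Hedge in the game with $c_1=\sigma$, so $z_\tau\to\sigma^{1/q}$ by Corollary 2. The true gap tends to $\sigma^{1+1/q}/(q+1)$. Hence no positive bound on the noise guarantees convergence to $\mathcal N$, and the exponent of $\sigma$ in Corollary 2 cannot be raised.

**Example 4** (The regret threshold is attained). Let $c_1=0$ and $c_2=\theta\in(0,1]$, so that the margin is $\theta$. The sequence $z_\tau=1$ has $\delta_\infty=0$ and $\bar R=\theta$, and it does not approach $\mathcal N$.

**Example 5** ($\delta^\star$ must depend on the game). Let $c_1=1$ and $c_2(z)=\max(0,1-\lambda/z)$, with $c_2(0)=0$ and $0<\lambda<1$. The equilibrium is $z=1$, and the gap at $z=\lambda$ is $\lambda\log(1/\lambda)$. The replicator drift is $(1-z)\min(z,\lambda)\le\lambda$, so any sequence with $|z_{\tau+1}-z_\tau|\le\lambda\gamma_\tau$ has $\delta_\infty\le2\lambda$. Let such a sequence travel from $1$ to $\lambda$ and back infinitely often, resting at $1$ long enough that $\bar R=0$. Then $\limsup g(x^T)=\lambda\log(1/\lambda)$, which exceeds $C\delta_\infty$ for small $\lambda$.

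## 5. Conclusion

We have given a quantitative convergence theorem for approximate replicator dynamics which needs neither continuous latencies, nor vanishing perturbations, nor sublinear regret. The gap of the last iterate is at most linear in the perturbation level and in the inverse of the discounted time, and both exponents are optimal. Small bounded noise can prevent exact convergence, but its effect on the potential is eventually at most proportional to its size on every day.

Two questions remain. Our constant $C$ grows faster than exponentially in the number of paths, and we do not know its true order. Also, for bounds that are uniform over all games, there is a gap between the order $\sqrt\delta$ of Theorem 2, up to iterated logarithms, and the order $\delta\log(1/\delta)$ of Example 5.

## References

Beckmann, M. J., McGuire, C. B., and Winsten, C. B. *Studies in the Economics of Transportation*. 1955.

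Benaïm, M. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, 1999.

Beretta, G., Cesari, T., Colomboni, R., and Paudice, A. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.

Blum, A., Even-Dar, E., and Ligett, K. Routing without regret. In *PODC*, 2006.

Bolte, J., Le, T., Moulines, É., and Pauwels, E. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.

Cook, W., Gerards, A. M. H., Schrijver, A., and Tardos, É. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34, 1986.

Fischer, S. and Vöcking, B. On the evolution of selfish routing. In *ESA*, 2004.

Hochbaum, D. S. and Shanthikumar, J. G. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37, 1990.

Hoffman, A. J. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

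Krichene, S., Krichene, W., Dong, R., and Bayen, A. Convergence of heterogeneous distributed learning in stochastic routing games. In *Allerton Conference*, 2015.

Krichene, W., Drighès, B., and Bayen, A. On the convergence of no-regret learning in selfish routing. In *ICML*, 2014.

Krichene, W., Drighès, B., and Bayen, A. Online learning of Nash equilibria in congestion games. *SIAM Journal on Control and Optimization*, 53(2):1056–1081, 2015.

Krichene, W., Krichene, S., and Bayen, A. Convergence of mirror descent dynamics in the routing game. In *European Control Conference*, 2015.

Liu, Z. and Zhou, Z. Revisiting the last-iterate convergence of stochastic gradient methods. In *ICLR*, 2024.

Rosenthal, R. W. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2, 1973.

Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In *ICML*, 2013.

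Tadić, V. B. and Doucet, A. Asymptotic bias of stochastic gradient search. arXiv:1709.00291, 2017.

Vu, D. Q., Antonakopoulos, K., and Mertikopoulos, P. Fast routing under uncertainty: adaptive learning in congestion games via exponential weights. In *NeurIPS*, 2021.

Wardrop, J. G. Some theoretical aspects of road traffic research. *Proceedings of the Institution of Civil Engineers*, 1952.
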